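# The exact tolerance of alternating projection neural networks to Gaussian interconnect noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Marks and Sarr gave a sufficient condition for the homogeneous alternating projection neural network (APNN) to reach a steady state when its interconnects are noisy. We find the necessary and sufficient condition for the linear synchronous network with independent white Gaussian interconnect noise of variance $\sigma^2$. Let $1>\lambda_1\ge\dots\ge\lambda_Q\ge0$ be the eigenvalues of the interconnect matrix of the floating neurons, and let $v_k=1/(1-\lambda_k^2)$. The steady state exists exactly when $1/\sigma^2$ exceeds the mode of an explicit probability density. For $Q\ge3$, this mode is within absolute constant factors of $\sum_{k\ge3}v_k+v_3\ln(v_2/v_3)$. Thus the largest eigenvalue, which governs the earlier condition, affects the threshold by only a bounded factor. For some bipolar libraries of $N$ vectors, the earlier condition underestimates the tolerable variance by a factor of at least $N^{(1-o(1))N}$. The analysis rests on an exact formula for the largest Lyapunov exponent of real Gaussian matrices with independent entries of equal variance and any normal mean matrix.

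*Keywords.* Content-addressable memories; multiplicative noise; Lyapunov exponents; products of random matrices.

## 1. Introduction

An *alternating projection neural network* (APNN) stores a library of vectors by using the projection onto their span as its interconnect matrix [1, 2]. Some neurons are clamped to the known part of a library vector. The other $Q$ neurons float, and iteration recovers their values. When the interconnects are inexact, the noise multiplies the state, and the iteration can become unstable.

Oh, Marks and Sarr [1] proved that a steady state exists when the variance of the interconnect noise satisfies

$$\sigma^2<\frac{1-\|T_4\|^2}{Q},\tag{1}$$

where $T_4$ connects the floating neurons. This condition suggests that one slowly converging direction is enough to destroy the noise tolerance of the network.

For Gaussian noise, this is not so. As an example, fix $Q\ge3$, let one, two or three eigenvalues of $T_4$ equal $\lambda$, and let the others be zero. As $v=1/(1-\lambda^2)\to\infty$, the largest tolerable $\sigma^2$ has the following orders. The last row is a special case of our results.

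| Number of slow directions | 1 | 2 | 3 |
|---|---|---|---|
| Allowed by (1) | $1/v$ | $1/v$ | $1/v$ |
| Steady state has finite variance | $1/v$ | $1/v$ | $1/v$ |
| Steady state exists | $1$ | $1/\ln v$ | $1/v$ |

In this paper we determine how far (1) can be improved for the linear network with white Gaussian interconnect noise. We first compute the growth rate of the noisy iteration exactly. Such formulas were known for Gaussian matrices whose mean is zero [3–6] or a multiple of the identity [7]. Ours allows any normal mean, and in particular any symmetric one. We then show that there is a single critical noise level, identify it, and bound it from both sides in terms of the eigenvalues. Lastly, we show that clamping more neurons or storing fewer vectors never lowers this level, and we construct bipolar libraries at both extremes.

## 2. Preliminaries

### 2.1. Synchronous operation with noise

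Let $F$ be the $L\times N$ library matrix. The first $P$ neurons are clamped to $f^P$ and the last $Q=L-P$ float. Write the last $Q$ rows of the projection $F(F^{\mathrm T}F)^{-1}F^{\mathrm T}$ as $[T_3\mid T_4]$. The block $T_4$ is symmetric and positive semidefinite. We assume that the first $P$ rows of $F$ have rank $N$, so that $\|T_4\|<1$ [1, 2].

Without thresholding, the noisy floating states obey

$$s(M+1)=(T_4+\sigma G_M)s(M)+b_M,\qquad s(0)=0.\tag{2}$$

The vector $b_M$ is the stimulus $T_3f^P$, corrupted by input noise, feedback noise and noise in $T_3$. We assume the following throughout.

1. The entries of the matrices $G_M$ are independent standard Gaussian variables, and $\sigma>0$.
2. The sequence $(b_M)$ is exchangeable and independent of $(G_M)$. Also, $E\|b_0\|^2<\infty$ and $b_0\ne0$ almost surely.

The second assumption covers both the static and the white noise of [1]. As in [1], reversing time shows that $s(M)$ is distributed as the sum of the first $M$ terms of

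$$s(\infty)=\sum_{k=0}^\infty A_kb_k,\qquad A_0=I,\quad A_k=(T_4+\sigma G_1)\cdots(T_4+\sigma G_k).\tag{3}$$

We say that the *steady state exists* when this series converges almost surely.

Condition (1) does not require Gaussian noise, but a converse must restrict the noise distribution. If that distribution has an atom at the negative of each entry of $T_4$, then some factor in (3) eventually vanishes, whatever the variance.

### 2.2. Second order conditions

Let $\lambda_1\ge\dots\ge\lambda_Q$ be the eigenvalues of $T_4$, and put

$$v_k=\frac1{1-\lambda_k^2},\qquad v_1\ge\dots\ge v_Q\ge1.$$

Condition (1) reads $\sigma^{-2}>Qv_1$. A steady state with finite variance exists if and only if

$$\sigma^{-2}>v_1+\dots+v_Q.\tag{4}$$

This standard mean-square criterion is visible in the covariance formula (16) of [1]. We recall its proof in Appendix B.

### 2.3. Relation to products of random matrices

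For a real $Q\times Q$ matrix $T$, the largest Lyapunov exponent

$$\mu(\sigma)=\lim_{M\to\infty}\frac1M\ln\|(T+\sigma G_M)\cdots(T+\sigma G_1)\|$$

exists almost surely and is constant [8]. Its sign is known to govern the existence of stationary solutions of recursions such as (2) [9]. It is also classical that almost sure stability can hold when mean-square stability fails [10]. The difficulty is to compute $\mu$.

The case $T=0$ was solved by Cohen and Newman [3] and Newman [4]. Forrester [5] and Kargin [6] treated zero-mean matrices with correlated rows. The closest result to ours is that of Forrester and Zhang [7], who treated $T=cI$. In all these models the stretching of a unit vector has the same distribution in every direction. This fails for a general $T_4$, so the stationary distribution of the direction must be found. Such distributions are seldom explicit; see [11] for some $2\times2$ examples.

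## 3. Growth rate of the noisy iteration

In this section $T$ is any real normal matrix with $\|T\|<1$, and the $\lambda_k$ are its singular values. The restriction on the norm loses nothing, since multiplying both $T$ and $\sigma$ by $c>0$ adds $\ln c$ to every exponent. We write $r=\sigma^{-2}$.

### 3.1. Stationary directions

**Lemma 1.** *Let $1\le k\le Q$. Let $U$ be a random $Q\times k$ matrix with orthonormal columns whose density, relative to the uniform distribution, is proportional to*

$$\exp\left(\tfrac r2\|TU\|_F^2\right).\tag{5}$$

*Let $G$ be an independent standard Gaussian matrix, and let $(T+\sigma G)U=U'S$ be the polar decomposition. Then $U'$ has the same distribution as $U$, and the sum of the $k$ largest Lyapunov exponents is $E\ln\det S$.*

For $k=1$, (5) is a Bingham distribution [12] on the unit sphere.

### 3.2. The largest exponent

Let $g_1,\dots,g_Q$ be standard Gaussian, let $\omega$ be uniform on $(0,1)$, and let $\chi_2^2$ be chi-square with two degrees of freedom, all independent. Define

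$$X=\sum_{k=1}^Qv_kg_k^2,\qquad Z=\omega\chi_2^2,\qquad Y=X+Z.$$

Let $p$ and $q$ be the densities of $X$ and $Y$. Their Laplace transforms are

$$\Phi(a)=\prod_{k=1}^Q(1+2av_k)^{-1/2},\qquad \Psi(a)=\Phi(a)\frac{\ln(1+2a)}{2a}.\tag{6}$$

**Theorem 1.** *For every real normal $T$ with $\|T\|<1$ and every $\sigma>0$,*

$$\mu(\sigma)=\frac{q'(\sigma^{-2})}{p(\sigma^{-2})}.\tag{7}$$

Lemma 1 and Theorem 1 are proved in Appendix A.

## 4. Noise tolerance

### 4.1. The exact threshold

We return to $T=T_4$. By (7), the iteration contracts precisely when $q$ has negative slope at $\sigma^{-2}$.

**Theorem 2.** *The derivative $q'$ has exactly one zero $m$ in $(0,\infty)$, the mode of $Y$. Put $\sigma_c=m^{-1/2}$. Under the assumptions of Section 2.1:*

1. *If $\sigma<\sigma_c$, the series (3) converges almost surely, and $s(M)$ converges to it in distribution.*
2. *If $\sigma\ge\sigma_c$, the series diverges almost surely.*
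3. *If $\sigma>\sigma_c$, then $\|s(M)\|\to\infty$ exponentially fast, almost surely.*

The proof is in Appendix B. The right side of (4) is $EX$. Hence finite variance is decided by the *mean* of $X$, while existence of the steady state is decided by the *mode* of $X+Z$.

### 4.2. Dependence on the eigenvalues

One or two very large weights move the mean much more than the mode. The next theorem measures the difference.

**Theorem 3.** *Let $Q\ge3$, and put*

$$R=1+\sum_{k=3}^Qv_k,\qquad \Lambda=v_3\ln\frac{v_2}{v_3},\qquad \ell=9+\ln\frac{Rv_2}{v_3^2}.$$

*Then*

$$\max\{R,\Lambda\}\le\sigma_c^{-2}\le R+\max\left\{8\sqrt{Rv_3\ell},\ 32v_3\ell\right\}.\tag{8}$$

*In particular,*

$$\tfrac12(R+\Lambda)\le\sigma_c^{-2}\le289(R+\Lambda).\tag{9}$$

The proof is in Appendix C. Neither side of (8) involves $v_1$. The lower bound $R$ limits every possible improvement of (1): no steady state exists once

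$$\sigma^2\left(1+\sum_{k\ge3}\frac1{1-\lambda_k^2}\right)\ge1.$$

By the upper bound, this limit is asymptotically exact whenever $v_3\ell=o(R)$.

### 4.3. The effects of clamping and library size

In [1], simulations indicate that clamping improves the noise performance. For the threshold this can be proved.

**Corollary 1.** *Among networks with $\|T_4\|<1$ and at least one floating neuron, clamping a further neuron cannot decrease $\sigma_c$, and storing a further vector cannot increase it.*

The proof is in Appendix C.

### 4.4. Bipolar libraries

#### 4.4.1. A library for which (1) is nearly exact

Let $F$ consist of $n\ge2$ stacked copies of a Hadamard matrix of order $Q\ge4$, and let the last copy float. Then $T_4=I/n$, and (8) gives

$$\sigma_c^2<\frac{1-\|T_4\|^2}{Q-2}.$$

For these libraries, (1) cannot be improved by more than the factor $Q/(Q-2)$.

#### 4.4.2. A library for which (1) is far from exact

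Alon and Vu [13] proved that there are invertible $N\times N$ matrices $C$ with entries $\pm1$ such that $C^{-1}$ has an entry of magnitude $N^{(1/2-o(1))N}$. The average of $\|(C^{\mathrm T})^{-1}c\|^2$ over $c\in\{\pm1\}^N$ is $\|C^{-1}\|_F^2$. We can therefore choose a bipolar $c$ with

$$\kappa=c^{\mathrm T}(C^{\mathrm T}C)^{-1}c\ge N^{(1-o(1))N}.$$

Take $P=Q=N$. Let the clamped rows of $F$ form $C$, and let every floating row be $c^{\mathrm T}$. By the Sherman–Morrison formula, $T_4$ has rank one and $\lambda_1=N\kappa/(1+N\kappa)$. Thus $v_1\ge N\kappa/2$, and all other $v_k$ equal $1$.

Both (1) and (4) now require $\sigma^2\le N^{-(1-o(1))N}$. In contrast, (8) gives

$$\sigma_c^{-2}=N+O\left(\sqrt{N\ln N}\right).$$

## 5. Conclusion

We have determined exactly how much white Gaussian interconnect noise the linear homogeneous APNN tolerates. For $Q\ge3$, the slowest direction changes this amount by only a bounded factor, and the second slowest enters only through a logarithm. The condition of [1] is nearly exact for some bipolar libraries and superexponentially conservative for others. These results concern the existence of the steady state. Between the threshold (4) and $\sigma_c$ its variance is infinite, and we make no claim about the accuracy of recall there.

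## Appendices

### A. Proofs for the growth rate

#### A.1. Proof of Lemma 1

Given $U$, the matrix $W=(T+\sigma G)U$ has density proportional to $\exp(-\frac r2\|W-TU\|_F^2)$. Lebesgue measure on $Q\times k$ matrices is invariant under orthogonal maps on the left. In the polar coordinates $W=U'S$ it therefore factors as $dU'\,\nu(dS)$, where $dU'$ is uniform and $\nu$ is a measure on positive definite matrices.

The factor (5) cancels the term $\|TU\|_F^2$ in the Gaussian exponent. Since $S$ is symmetric, $\langle U'S,TU\rangle=\langle US,T^{\mathrm T}U'\rangle$ in the Frobenius inner product. Also, $\|U'S\|_F=\|US\|_F$. The joint distribution of $(U,U',S)$ is thus proportional to

$$\exp\left(-\tfrac r2\|US\|_F^2+r\langle US,T^{\mathrm T}U'\rangle\right)dU\,dU'\,\nu(dS).$$

Now regard $(U,S)$ as polar coordinates of the matrix $US$, and integrate it out. This is the Gaussian integral of the Hubbard–Stratonovich transformation, and it equals a constant times $\exp(\frac r2\|T^{\mathrm T}U'\|_F^2)$. Because $TT^{\mathrm T}=T^{\mathrm T}T$, this is (5) again.

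Start with $U_0$ distributed as in (5), and define $(T+\sigma G_j)U_{j-1}=U_jS_j$. The chain $(U_j)$ has a positive continuous transition density on a compact space. The stationary sequence $(U_{j-1},G_j)$ is therefore ergodic.

The number $\det S_j$ is the product of the distances from each column of $(T+\sigma G_j)U_{j-1}$ to the span of the preceding columns. Conditionally, each distance is the norm of a Gaussian vector of positive dimension, with covariance $\sigma^2I$ and mean of norm at most $1$. Hence $\ln\det S_j$ is integrable.

After $M$ steps, the volume spanned by the images of the columns of $U_0$ is $\prod_{j\le M}\det S_j$. By the ergodic theorem its growth rate is $E\ln\det S$. By Oseledets' theorem [14], almost every $k$-plane has volume growth rate equal to the sum of the $k$ largest exponents. Since $U_0$ has a density and is independent of the $G_j$, the two rates agree. □

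#### A.2. Proof of Theorem 1

Let $V=(I-T^{\mathrm T}T)^{-1}$. Take $y\sim N(0,V)$ and $y'=Ty+g$, where $g$ is an independent standard Gaussian vector. We may realize $X$ as $\|y\|^2$. Put $X'=\|y'\|^2$.

Given $X=r$, the direction $u=y/\sqrt r$ has density (5) with $k=1$, and $y'/\sqrt r=Tu+\sigma g$. By Lemma 1,

$$\mu(r^{-1/2})=\tfrac12E\left[\ln(X'/X)\mid X=r\right].\tag{10}$$

Express $y$ and $y'$ in the right and left singular bases of $T$, respectively. The pairs $(y_k,y_k')$ are then independent. Each has covariance $\lambda_kv_k$ and both variances equal to $v_k$, because $\lambda_k^2v_k+1=v_k$. For $a,t\ge0$,

$$Ee^{-aX-tX'}=\prod_k\left[(1+2av_k)(1+2tv_k)-4at\lambda_k^2v_k^2\right]^{-1/2}=\Phi\big(a+(1+2a)t\big).$$

Consequently, under the probability measure with density $e^{-aX}/\Phi(a)$, the variable $X'$ has the same distribution as $(1+2a)X$. Both logarithms are integrable, so under this measure $\ln(X'/X)$ has mean $\ln(1+2a)$. From (10) and (6),

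$$\int_0^\infty e^{-ar}p(r)\mu(r^{-1/2})\,dr=\tfrac12\Phi(a)\ln(1+2a)=a\Psi(a).$$

Uniqueness of the Laplace transform gives

$$q(r)=\int_0^rp(x)\mu(x^{-1/2})\,dx.\tag{11}$$

The function $p(r)\mu(r^{-1/2})$ is a constant multiple of

$$r^{Q-1}\int_{\|u\|=1}\int_{\mathbb R^Q}\exp\left[-\tfrac r2\left(u^{\mathrm T}V^{-1}u+\|x-Tu\|^2\right)\right]\ln\|x\|\,dx\,du,$$

which is analytic for $\operatorname{Re}r>0$. Differentiating (11) proves (7). □

The proof also shows that $q$ is bounded and continuous, vanishes at $0$, and is analytic on $(0,\infty)$.

### B. Proofs for the threshold

#### B.1. A representation of $Y$

Let $\tau$ be a finite measure on a bounded subset of $(0,\infty)$. We say that a nonnegative random variable has *type* $\tau$ if its Laplace transform is

$$\exp\left(-\tfrac12\int\ln(1+2av)\,\tau(dv)\right).\tag{12}$$

These are generalized gamma convolutions [15]. The mean is $\int v\,d\tau$ and the variance is $2\int v^2d\tau$. The Lévy density is

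$$\frac1{2y}\int e^{-y/(2v)}\tau(dv).\tag{13}$$

Since $y$ times (13) decreases, the distribution is self-decomposable. Yamazato's theorem [16] states that every self-decomposable distribution is unimodal.

The next lemma is a known identity; compare [17]. We include the short proof.

**Lemma B.1.** *$Z$ has type $\tau_0$ for a finite measure $\tau_0$ on $(0,1)$ with $\int v\,d\tau_0=1$. Hence $Y$ has type $\tau=\tau_0+\sum_k\delta_{v_k}$.*

**Proof.** The function $1/\ln z-1/(z-1)$ is analytic off $(-\infty,0]$, is bounded near $0$, and tends to $0$ at infinity. Its imaginary part just above the point $-y$ is $-\pi/(\pi^2+\ln^2y)$. By Cauchy's formula,

$$\frac1{\ln z}-\frac1{z-1}=\int_0^\infty\frac{dy}{(z+y)(\pi^2+\ln^2y)}.$$

Put $z=1/(1+2a)$ and multiply by $2z$. With $v=y/(1+y)$, the result is

$$-\frac d{da}\ln\frac{\ln(1+2a)}{2a}=\int_0^\infty\frac v{1+2av}\cdot\frac{2\,dy}{y(\pi^2+\ln^2y)}.$$

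Let $\tau_0$ be the image of the finite measure $2\,dy/[y(\pi^2+\ln^2y)]$ under $y\mapsto v$. Integration in $a$ gives (12). Finally, $EZ=1$. □

#### B.2. Uniqueness of the critical point

**Lemma B.2.** *There is an $m>0$ such that $q'>0$ on $(0,m)$ and $q'<0$ on $(m,\infty)$.*

**Proof.** Let $|\varepsilon|<1/(2v_1)$. The density proportional to $e^{-\varepsilon r}q(r)$ again has the form (12), with $v$ replaced by $v/(1+2\varepsilon v)$. It is therefore unimodal. As $q>0$ on $(0,\infty)$, the function $q'/q-\varepsilon$ cannot be negative at one point and positive at a later one.

Suppose that $q'(r_1)=q'(r_2)=0$ with $r_1<r_2$. A positive value of $q'$ between these points contradicts the preceding statement for small $\varepsilon>0$. A negative value contradicts it for small $\varepsilon<0$. Thus $q$ is constant on $[r_1,r_2]$, which is impossible for an analytic density on $(0,\infty)$.

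So $q'$ has at most one zero. It takes both signs, since $q(0)=0$ and $q$ is a density. Unimodality fixes their order. □

#### B.3. Proof of Theorem 2

By Theorem 1 and Lemma B.2, $\mu(\sigma)$ has the sign of $\sigma-\sigma_c$. Since $T_4$ is symmetric,

$$A_k^{\mathrm T}=(T_4+\sigma G_k^{\mathrm T})\cdots(T_4+\sigma G_1^{\mathrm T})$$

is a product of the kind studied in Section 3.

*Part 1.* If $\mu<0$, then $\|A_k\|$ decays exponentially. By the Borel–Cantelli lemma, $\|b_k\|\le k$ for all large $k$. Hence (3) converges almost surely, and $s(M)$ converges in distribution.

*Part 2.* Let $u$ be an independent unit vector with density (5), and put $x_k=A_k^{\mathrm T}u$. By A.1, $\ln\|x_k\|$ is the $k$th partial sum of an integrable stationary ergodic sequence with mean $\mu\ge0$. If $\mu>0$, these sums tend to infinity. If $\mu=0$, Atkinson's recurrence theorem [18] states that they almost surely return arbitrarily close to $0$ infinitely often. In both cases the set $K=\{k:\|x_k\|\ge1/2\}$ is infinite.

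The set $K$ is independent of $(b_k)$. By Fatou's lemma, the probability that $\|b_{k+1}\|\ge2\delta$ for infinitely many $k\in K$ is at least $\Pr(\|b_0\|\ge2\delta)$. This tends to $1$ as $\delta\to0$. Almost surely, therefore, there is a rational $\delta>0$ with $\|x_k\|\|b_{k+1}\|\ge\delta$ infinitely often.

Condition on $u$, the whole sequence $(b_j)$, and $G_1,\dots,G_k$. Then

$$u^{\mathrm T}A_{k+1}b_{k+1}=x_k^{\mathrm T}(T_4+\sigma G_{k+1})b_{k+1}$$

is Gaussian with standard deviation $\sigma\|x_k\|\|b_{k+1}\|$. Whenever this deviation is at least $\sigma\delta$, the magnitude exceeds $\sigma\delta$ with conditional probability at least $0.3$. Apply Lévy's conditional Borel–Cantelli lemma for each rational $\delta$. It follows that, almost surely, the terms of (3) do not tend to zero.

*Part 3.* Let $\Pi_M=(T_4+\sigma G_{M-1})\cdots(T_4+\sigma G_2)$. Condition on $(b_j)$ and on all $G_j$ with $j\ge2$. Then $s(M)$ is a fixed vector plus $\sigma\Pi_MG_1b_0$. Its component along a leading left singular vector of $\Pi_M$ is Gaussian with standard deviation $\sigma\|b_0\|\|\Pi_M\|$. Hence

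$$\Pr\left(\|s(M)\|<M^{-2}\sigma\|b_0\|\|\Pi_M\|\right)\le M^{-2}.$$

The Borel–Cantelli lemma gives $\liminf M^{-1}\ln\|s(M)\|\ge\mu>0$. □

#### B.4. The variance condition (4)

Let $V=(I-T_4^2)^{-1}$ and $\varphi(x)=x^{\mathrm T}Vx$. Then

$$E\varphi\big((T_4+\sigma G)x\big)=\varphi(x)-(1-\sigma^2\operatorname{tr}V)\|x\|^2.$$

Under (4), $E\|A_kb_k\|^2$ therefore decays geometrically, and (3) converges almost surely and in mean square.

Conversely, suppose that $s(\infty)$ exists and has finite variance. Let $s_j$ be the series (3) with all noise and stimulus indices shifted by $j$. Iterating $s_j=b_j+(T_4+\sigma G_{j+1})s_{j+1}$ gives the orthogonal decomposition

$$s_0=z+\sigma\sum_{j\ge1}T_4^{j-1}G_js_j,\qquad z=\sum_{k\ge0}T_4^kb_k.$$

Thus $E\|s_0\|^2=E\|z\|^2+\sigma^2\operatorname{tr}V\,E\|s_0\|^2$. If $z=0$ almost surely, its shift also vanishes, which forces $b_0=0$. So $E\|z\|^2>0$, and (4) follows. □

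### C. Bounds on the threshold

#### C.1. The lower bound $R$

Integral equations like the one below were used to study modes by Sato and Yamazato [19].

**Lemma C.1.** *For $Q\ge1$ we have $m<EY$. For $Q\ge2$ we have $m\ge EY-v_1-v_2$.*

**Proof.** Let $q_v$ be the density of $Y$ plus an independent $v\chi_2^2$. Then $2vq_v'=q-q_v$. From (12),

$$-\Psi'(a)=\Psi(a)\int\frac v{1+2av}\,\tau(dv),$$

and inversion gives

$$rq(r)=\int vq_v(r)\,\tau(dv).\tag{14}$$

Since $q$ is bounded and $\tau$ is finite, we may differentiate under the integral:

$$q(r)+rq'(r)=\tfrac12\int\big(q(r)-q_v(r)\big)\,\tau(dv).\tag{15}$$

Put $w(v)=1-q_v(m)/q(m)$. Since $m$ is the unique maximum of $q$, we have $0<w\le1$. At $r=m$, (15) and (14) become

$$\int w\,d\tau=2,\qquad EY-m=\int vw\,d\tau.$$

The last integral is positive. For $Q\ge2$, the only mass of $\tau$ above $v_2$ is at most a unit atom at $v_1$. Hence

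$$\int vw\,d\tau=2v_2+\int(v-v_2)w\,d\tau\le v_1+v_2.\qquad\square$$

For $Q\ge3$ we have $EY=R+v_1+v_2$, so

$$0\le m-R\le2v_1.\tag{16}$$

#### C.2. Proof of Corollary 1 and the lower bound $\Lambda$

We use two facts.

1. If a density is nondecreasing on $(-\infty,x]$, it remains so after an independent nonnegative variable is added.
2. If $v'\ge v$, then $v'g_1^2$ is distributed as $vg_1^2$ plus an independent nonnegative variable. Indeed, the difference of their Lévy densities (13) is nonnegative.

Together with Lemma B.2, these facts show that $m$ cannot decrease when a weight $v_k$ is increased or a new weight is included.

Clamping a neuron replaces $T_4$ by a principal submatrix. By interlacing, this removes one weight and does not increase the others. Storing a vector adds a positive semidefinite matrix to $T_4$, so no weight decreases. This proves Corollary 1.

By the same facts, $m\ge\Lambda$ will follow if the density $q_*$ of $v_2\chi_2^2+v_3g_3^2$ is nondecreasing up to $\Lambda$. Let $p_*$ be the density of $v_3g_3^2$. Then $2v_2q_*'=p_*-q_*$ and $q_*\le1/(2v_2)$. For $0<x\le\ln(v_2/v_3)$, the inequality $2\pi x\le4e^x$ gives

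$$p_*(v_3x)=\frac{e^{-x/2}}{v_3\sqrt{2\pi x}}\ge\frac{e^{-x}}{2v_3}\ge\frac1{2v_2}.$$

Thus $q_*'\ge0$ on $(0,\Lambda]$. □

#### C.3. The upper bound

Write $Y=H+B$, where

$$H=v_1g_1^2+v_2g_2^2,\qquad B=Z+\sum_{k\ge3}v_kg_k^2.$$

Then $EB=R$. Lemmas B.2 and C.1, applied to the weights $v_3,\dots,v_Q$, show that the density $q_B$ of $B$ decreases on $[R,\infty)$.

Divide $H$, $B$, $m$, $R$ and all weights by $v_3$. In these units $R,v_2\ge1$ and $\ell=9+\ln(Rv_2)$, and the type of $B$ is supported in $(0,1]$. Put $d=m-R$. We must show that $d\le\max\{8\sqrt{R\ell},32\ell\}$, so we may assume $d\ge2\sqrt R$. We will bound $q_B(m)$ from both sides.

*Step 1: an upper bound on $q_B(m)$.* For $0\le x\le1/2$ we have $-\ln(1-x)-x\le x^2$. Hence (12) gives

$$\ln Ee^{a(B-R)}\le2a^2R\qquad(0\le a\le1/4).$$

Take $a=\min\{d/(8R),1/4\}$ in Chernoff's bound. Since $q_B$ decreases beyond $R$,

$$q_B(m)\le\frac2d\Pr(B>R+d/2)\le\frac2de^{-t},\qquad t=\min\left\{\frac{d^2}{32R},\frac d{16}\right\}.\tag{17}$$

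*Step 2: a lower bound on $q_B(m)$.* In polar coordinates, the density of $H$ is

$$h(y)=h(0)\,Ee^{-\alpha y},\qquad \alpha=\frac{\cos^2\phi}{2v_1}+\frac{\sin^2\phi}{2v_2},$$

where $\phi$ is a uniform angle. The function $J(y)=-h'(y)/h(0)=E[\alpha e^{-\alpha y}]$ is positive and decreasing. Differentiating $q=h*q_B$ and using $q'(m)=0$ gives

$$q_B(m)=E[J(m-B);\,B<m].$$

Since $\operatorname{Var}B\le2R$, Chebyshev's inequality gives $\Pr(|B-R|<d)\ge1/2$. Therefore $q_B(m)\ge J(2d)/2$.

Let $\rho=\min\{1,\sqrt{v_2/d}\}$. By (16), $2d\alpha\le3$ whenever $|\sin\phi|\le\rho$. Also, $\alpha\ge\sin^2\phi/(2v_2)$, and the density of $|\sin\phi|$ is at least $2/\pi$ on $(0,1)$. It follows that

$$q_B(m)\ge\tfrac12J(2d)\ge\frac{\rho^3}{6\pi e^3v_2}.\tag{18}$$

*Step 3: comparison.* From (17) and (18), using $d,v_2\ge1$,

$$e^t\le12\pi e^3\max\left\{\frac{v_2}d,\sqrt{\frac d{v_2}}\right\}\le760\,v_2\sqrt d.$$

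By the definition of $t$,

$$d=\max\{\sqrt{32Rt},\,16t\}\le16Re^t.$$

Hence $e^{t/2}\le3040\,v_2\sqrt R$, and so $t\le2\ell$. This gives $d\le\max\{8\sqrt{R\ell},32\ell\}$. Restoring the units completes the proof of (8).

Finally, $R\ge v_3$ implies

$$v_3\ell=v_3\left(9+\ln\frac R{v_3}\right)+\Lambda\le9R+\Lambda.$$

The right side of (8) is therefore at most $289R+32\Lambda$, and the left side is at least $(R+\Lambda)/2$. This proves (9). □

## References

[1] S. Oh, R.J. Marks II and D.P. Sarr, Homogeneous alternating projection neural networks, *Neurocomputing* 3 (1991) 69–95.

[2] R.J. Marks II, S. Oh and L.E. Atlas, Alternating projection neural networks, *IEEE Trans. Circuits Syst.* 36 (6) (1989) 846–855.

[3] J.E. Cohen and C.M. Newman, The stability of large random matrices and their products, *Ann. Probab.* 12 (1984) 283–310.

[4] C.M. Newman, The distribution of Lyapunov exponents: exact results for random matrices, *Commun. Math. Phys.* 103 (1986) 121–126.

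[5] P.J. Forrester, Lyapunov exponents for products of complex Gaussian random matrices, *J. Stat. Phys.* 151 (2013) 796–808.

[6] V. Kargin, On the largest Lyapunov exponent for products of Gaussian matrices, *J. Stat. Phys.* 157 (2014) 70–83; arXiv:1306.6576.

[7] P.J. Forrester and J. Zhang, Lyapunov exponents for some isotropic random matrix ensembles, *J. Stat. Phys.* 180 (2020) 558–575; arXiv:1805.05529.

[8] H. Furstenberg and H. Kesten, Products of random matrices, *Ann. Math. Statist.* 31 (1960) 457–469.

[9] P. Bougerol and N. Picard, Strict stationarity of generalized autoregressive processes, *Ann. Probab.* 20 (1992) 1714–1730.

[10] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. (Springer, Berlin, 2012).

[11] J. Marklof, Y. Tourigny and L. Wolowski, Explicit invariant measures for products of random matrices, *Trans. Amer. Math. Soc.* 360 (2008) 3391–3427.

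[12] C. Bingham, An antipodally symmetric distribution on the sphere, *Ann. Statist.* 2 (1974) 1201–1225.

[13] N. Alon and V.H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, *J. Combin. Theory Ser. A* 79 (1997) 133–160.

[14] V.I. Oseledets, A multiplicative ergodic theorem. Ljapunov characteristic numbers for dynamical systems, *Trans. Moscow Math. Soc.* 19 (1968) 197–231.

[15] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities* (Springer, New York, 1992).

[16] M. Yamazato, Unimodality of infinitely divisible distribution functions of class L, *Ann. Probab.* 6 (1978) 523–531.

[17] J. Bertoin, T. Fujita, B. Roynette and M. Yor, On a particular class of self-decomposable random variables: the durations of Bessel excursions straddling independent exponential times, *Probab. Math. Statist.* 26 (2006) 315–366.

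[18] G. Atkinson, Recurrence of co-cycles and random walks, *J. London Math. Soc.* (2) 13 (1976) 486–488.

[19] K. Sato and M. Yamazato, On distribution functions of class L, *Z. Wahrsch. Verw. Gebiete* 43 (1978) 273–308.
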